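# A Global Start for Hard Thresholding: Well-Conditioned Solutions of Bounded Rank in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hard thresholding converges linearly near a low-rank solution if the measurements are well conditioned on the tangent space there. We show that this local condition already allows the solution to be found globally. Consider a homogeneous linear system of norm at most one on $m\times n$ matrices, $m\le n$. We give a randomized algorithm that lists approximations to all unit-norm rank-$k$ solutions with tangent conditioning at least $\theta$ and $k$-th singular value at least $\sigma$. Up to factors polynomial in the input size and logarithmic in the accuracy, it uses $\exp\big(O(k^3(\theta\sigma)^{-2}\log^2\frac{n}{\theta\sigma})\big)$ operations. For constant $k,\theta,\sigma$ this is $n^{O(\log n)}$, and a small constant level of noise is tolerated. No restricted isometry, incoherence, uniqueness or randomness of the data is assumed. The quasi-polynomial bound is optimal for listing, and the power $\theta^{-2}$ is optimal under the randomized exponential time hypothesis. As a consequence, every fixed isometry constant $\delta_{2k}<1$ suffices to recover a matrix of bounded rank and condition number from $p$ subsampled orthonormal measurements in $\exp(O(\frac{mn}{p}\log^2 n))$ operations.

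**Keywords:** affine rank minimization · hard thresholding · initialization · quadratic systems · symmetric tensors

## 1 Introduction

We study affine rank minimization (ARM) in the following form.

**THE ARM PROBLEM.** *A linear map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$ and a vector $y=\mathcal AX^*+\varepsilon$ are given, where $X^*$ has rank $k$ and $\varepsilon$ is noise. Estimate $X^*$.*

Projecting out the direction of $y$ makes the problem homogeneous: given a linear map $\mathcal L$ with $\|\mathcal L\|\le1$, find a unit-norm rank-$k$ matrix with $\mathcal LX\approx0$. The basic hard thresholding iteration is then

$$X(i+1)=\mathcal P_k\big(X(i)-\mathcal L^*\mathcal LX(i)\big),\tag{1}$$

where $\mathcal P_k$ is the truncated singular value decomposition (SVD). Two cases serve as running examples.

**Subsampled orthonormal transforms.** Here $\mathcal A\mathcal A^*=\frac{mn}{p}I$. Examples are Pauli measurements and the subsampled noiselets used by Kyrillidis and Cevher [1].

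**A rank-one matrix in a subspace.** Here $k=1$ and $\mathcal L$ projects onto the orthogonal complement of a given subspace. This is the real, perfect-completeness case of the best separable state problem [9].

### 1.1 Two kinds of guarantees

**Global guarantees.** These usually assume that $\mathcal A$ is a near isometry on all low-rank matrices [2, 3]. The first two algorithms analyzed in [1] need $\delta_{3k}<0.1235$ and $\delta_{3k}<0.2267$. Nuclear norm minimization succeeds for $\delta_{2k}<1/\sqrt2$, and this constant is sharp for that program [4]; see [5] for its rank-restricted form. Local search can stall at spurious minima even under restricted isometry [6].

For a rank-one matrix in an arbitrary subspace, the best published worst-case bound we know is $\exp(\tilde O(\sqrt n))$ at constant accuracy [9, 10]. Faster algorithms require a generic subspace [13], a one-way local measurement [11], or an operator of bounded Frobenius norm [12].

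**Local guarantees.** Near a solution, only the tangent space of the rank constraint matters [7, 8]. Suppose the least singular value of $\mathcal L$ on the tangent directions orthogonal to an exact solution $X^*$ is $\theta$. Then the linearization of (1) contracts those directions by the factor $1-\theta^2$. This assumption is much weaker than restricted isometry, but it requires a starting point that is already close to $X^*$.

We ask how hard it is to find that starting point when only the local condition holds.

### 1.2 Contributions

**From local conditioning to global recovery.** For constant rank and conditioning, we find every well-conditioned solution in $n^{O(\log n)}$ operations (Theorem 2). The problem may have any number of other solutions and spurious minima. In particular, for a well-conditioned rank-one matrix in a worst-case subspace, the cost drops from $\exp(\tilde O(\sqrt n))$ to quasi-polynomial. The algorithms of [9, 10] need no conditioning, but they return only some rank-one matrix close to the subspace.

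**A bound on well-conditioned roots.** The underlying result concerns any homogeneous quadratic system in $N$ variables with operator norm at most one. Such a system has at most $N^{O(\gamma^{-2}\log(N/\gamma))}$ unit roots of conditioning $\gamma$, and they can be located at a cost of the same form (Theorem 1). Bézout's bound is exponential in $N$.

**Recovery for every isometry constant below one.** For subsampled orthonormal transforms with fixed rank, condition number and $\delta_{2k}<1$, the cost is $\exp(O(\frac{mn}{p}\log^2n))$ (Theorem 3). For square matrices this is subexponential once $p\gg n\log^2n$.

**Matching limits.** There can be $n^{\Omega(\log n)}$ solutions with $k=1$ and $\theta=1/2$. The power $\theta^{-2}$ cannot be lowered under the randomized exponential time hypothesis (Section 6).

Several of our tools are borrowed. Lifting to symmetric tensors is standard [13, 14], as is reading roots from joint eigenvectors [15]. Grading by the number of excitations comes from the theory of Bose gases [16], and exponential weights come from [17]. Gentle measurements applied to a maximally mixed state appear in [18].

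The usual analysis of a lift shows that spurious tensors disappear at a sufficiently high level. We make no attempt to remove them. The new step is to show that a well-conditioned root decouples from them exponentially fast in the level, so that a logarithmic level suffices.

Section 2 fixes notation and Section 3 describes the algorithms. Section 4 gives the ingredients, Section 5 the guarantees, and Section 6 the complexity and its limits. The proofs are in the Appendix.

## 2 Basic Definitions and Properties

Throughout, $1\le k<m\le n$. Vectors, tensors and the unknown matrices carry the Euclidean (Frobenius) norm $\|\cdot\|$. Linear operators carry the operator norm. We count real arithmetic operations, and treat an SVD or a symmetric eigendecomposition as a primitive of polynomial cost.

### 2.1 Regular solutions

Let $P_U$ and $P_V$ project onto the column and row spaces of a rank-$k$ matrix $X^*$. Write $Z_\perp=(I-P_U)Z(I-P_V)$ and $Z_{\mathcal T}=Z-Z_\perp$. The tangent space at $X^*$ is $\mathcal T=\{Z:Z_\perp=0\}$. It contains $X^*$, and its elements have rank at most $2k$.

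**Definition 1 [Regular solution].** Let $\mathcal L:\mathbb R^{m\times n}\to\mathbb R^p$ satisfy $\|\mathcal L\|\le1$, let $\theta,\sigma\in(0,1]$, and put $c_0=4\cdot10^{-8}$. A rank-$k$ matrix $X^*$ with $\|X^*\|=1$ is a *$(\theta,\sigma)$-regular solution* if $\sigma_k(X^*)\ge\sigma$ and

$$\|\mathcal LX^*\|\le \frac{c_0\theta^2\sigma^2}{k},\qquad \|\mathcal LZ\|\ge\theta\|Z\|\quad\text{for all }Z\in\mathcal T,\ Z\perp X^*.$$

It is *exact* if $\mathcal LX^*=0$.

**Lemma 1 [Curvature].** *Let $X_1$ have rank $k$. Let $P,P'$ be orthogonal projectors with $PX_2=0$ and $X_2P'=0$. Then $\|PX_1P'\|\le\|X_1-X_2\|^2/\sigma_k(X_1)$.*

This standard bound follows from $PX_1P'=P(X_1-X_2)X_1^{+}(X_1-X_2)P'$, where $X_1^+$ is the pseudoinverse.

### 2.2 From measurements to a homogeneous system

The map $\mathcal A$ has *restricted isometry constant* $\delta_{2k}\le\delta$ if $(1-\delta)\|Z\|^2\le\|\mathcal AZ\|^2\le(1+\delta)\|Z\|^2$ whenever $\operatorname{rank}Z\le2k$. The next lemma needs only a lower bound on one tangent space.

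**Lemma 2 [Homogenization].** *Let $y=\mathcal AX^*+\varepsilon$, where $\mathcal A\neq0$, $X^*$ has rank $k$ and $\sigma_k(X^*)\ge\sigma\|X^*\|$. Suppose that*

$$\|\mathcal AZ\|\ge2\theta\|\mathcal A\|\|Z\|\ \text{ on }\mathcal T,\qquad \|\varepsilon\|\le\frac{c_0\theta^2\sigma^2}{k}\|\mathcal A\|\|X^*\|.$$

*Put $\mathcal L=P_{y^\perp}\mathcal A/\|\mathcal A\|$. Then $X^*/\|X^*\|$ is a $(\theta,\sigma)$-regular solution, and $\|\mathcal LX^*\|\le\|\varepsilon\|/\|\mathcal A\|$.*

### 2.3 Quadratic systems and symmetric tensors

A *quadratic system* is a linear map $Q$ from $\mathbb R^N\otimes\mathbb R^N$ to a Euclidean space, with $N\ge2$ and $\|Q\|\le1$. Write $u\odot v=(u\otimes v+v\otimes u)/\sqrt2$.

**Definition 2 [Regular root].** For $\gamma\in(0,1]$, a unit vector $u$ is a *$\gamma$-regular root* if

$$\|Q(u\otimes u)\|\le10^{-4}\gamma^2,\qquad \|Q(u\odot v)\|\ge\gamma\|v\|\quad\text{for all }v\perp u.$$

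It is *exact* if $Q(u\otimes u)=0$.

Let $\mathbb S$ be the space of symmetric tensors in $(\mathbb R^N)^{\otimes\ell}$, and let $D=\dim\mathbb S\le N^\ell$. Let $Q_{12}$ apply $Q$ to the first two factors. Define a symmetric operator $\mathbf H$ on $\mathbb S$ by

$$\langle S,\mathbf HT\rangle=\ell\,\langle Q_{12}S,Q_{12}T\rangle .$$

Then $\|\mathbf H\|\le\ell$.

For a symmetric operator $B$ on $\mathbb R^N$, put $\mathbf B=\frac1\ell\sum_iB_i$, where $B_i$ acts on factor $i$. Reshape a unit tensor $\Psi\in\mathbb S$ as an $N\times N^{\ell-1}$ matrix and put $\rho_\Psi=\Psi\Psi^T$. This matrix is positive semidefinite with trace one, and $\langle\Psi,\mathbf B\Psi\rangle=\operatorname{tr}(\rho_\Psi B)$.

## 3 The Algorithms in Brief

Given $N$ and $\gamma$, set

$$g=10^{-4}\gamma^2/N,\qquad h=10^{-9}\gamma^4/N^5,\qquad \ell=\lceil48/\gamma^2\rceil J,\tag{2}$$

where $J\ge2$ is the least integer for which $\ell\,2^{-J}\le h^2$. Thus $\ell=O(\gamma^{-2}\log(N/\gamma))$.

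Algorithm 1 maintains a unit vector $z\in\mathbb S$ and repeatedly applies one step.

> **Sample$(\mathbf M,t)$.** Partition $\mathbb R$ into intervals of length $t$, using a fresh uniformly random offset. Let $P_I$ be the spectral projector of the symmetric operator $\mathbf M$ on the interval $I$. Choose $I$ with probability $\|P_Iz\|^2$, and replace $z$ by $P_Iz/\|P_Iz\|$.

> **Algorithm 1: Spectral start.** Input: $Q,\gamma$.
>
> 1. Draw $z$ uniformly from a fixed orthonormal basis of $\mathbb S$. *(Random tensor)*
> 2. Run Sample$(\mathbf H,h)$, and let $\Pi$ be the chosen projector. *(Spectral window)*
> 3. For each $a\le b$ in turn, put $B=(e_ae_b^T+e_be_a^T)/2$ and run Sample$(\Pi\mathbf B\Pi,g)$. Let $\hat\rho_{ab}=\hat\rho_{ba}$ be the midpoint of the chosen interval. *(Readout)*
> 4. Return a unit eigenvector $\hat u$ for the largest eigenvalue of $\hat\rho$.

> **Algorithm 2: Globally started hard thresholding.** Input: $\mathcal L,k,\theta,\sigma$ and an accuracy $\eta\in(0,1)$.
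>
> Build the system $Q$ of Section 4.1 and put $\gamma=\theta\sigma/(50\sqrt k)$. Repeat the following $\lceil2D(N\log(300/\gamma)+5)\rceil$ times.
>
> 1. Run Algorithm 1. View $\hat u$ as a $\binom mk\times mn$ matrix, and let $X'\in\mathbb R^{m\times n}$ be its leading right singular vector. *(Rounding)*
> 2. Starting from $X(0)=\mathcal P_k(X')$, perform $\lceil4\theta^{-2}\log(1/\eta)\rceil$ steps of (1). *(Hard thresholding)*
> 3. If the last iterate is nonzero, normalize it and add it to the output list.

## 4 Ingredients

### 4.1 A quadratic system without gauge freedom

A factorization of $X^*$ is never unique, so the factors cannot form a regular root. We encode the column space by an exterior product instead.

Let $\mathbb V=\Lambda^k\mathbb R^m\otimes\mathbb R^{m\times n}$, of dimension $N=\binom mk mn$. Define $W:\mathbb V\to\Lambda^{k+1}\mathbb R^m\otimes\mathbb R^n$ by $W(\alpha\otimes X)=\alpha\wedge X$, where $\alpha$ is wedged with each column of $X$. Since $WW^*=(k+1)I$, we have $\|W\|=\sqrt{k+1}$.

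Let $F$ exchange the two $\Lambda^k$ factors of $\mathbb V\otimes\mathbb V$, as in the product test [19]. Set

$$Q=\frac1{\sqrt3}\Big((I\otimes\mathcal L)\otimes I,\ \ \frac{W}{\sqrt{k+1}}\otimes I,\ \ \frac{I-F}{2}\Big),$$

so that $\|Q\|\le1$.

**Lemma 3 [Lifting].** *Let $X^*$ be a $(\theta,\sigma)$-regular solution with left singular vectors $u_1,\dots,u_k$, and put $\omega=u_1\wedge\dots\wedge u_k$. Then $\omega\otimes X^*$ is a $\gamma$-regular root of $Q$, with $\gamma=\theta\sigma/(50\sqrt k)$.*

### 4.2 Decoupling of a regular root

The next lemma is the core of the paper. It holds for every quadratic system, with the parameters (2).

**Lemma 4 [Decoupling].** *Let $u$ be a $\gamma$-regular root. There are a unit vector $w$ with $\|w-u\|\le4\cdot10^{-4}\gamma$, a unit tensor $\Psi\in\mathbb S$ and a number $E$ with the following properties.*

1. *$w^T\rho_\Psi w\ge1-10^{-4}\gamma^2$.*
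2. *$\|(\mathbf H-E)\Psi\|\le3h^2$.*
3. *For every symmetric $B$ of operator norm at most one, there is $\Phi\in\mathbb S$ with $\|\Phi\|\le16/\gamma^2$ and*
$$\big\|(\mathbf B-\operatorname{tr}(\rho_\Psi B))\Psi-(\mathbf H-E)\Phi\big\|\le216h^2/\gamma^2 .$$

The fluctuation of $\mathbf B$ on $u^{\otimes\ell}$ can be of order $\ell^{-1/2}$, which is far too large to read off $N^2$ numbers one after another. Part 3 says that a narrow spectral window of $\mathbf H$ removes this fluctuation. Inside that window, $\Psi$ is a common eigenvector of all the operators $\Pi\mathbf B\Pi$, up to an inverse polynomial error. This holds whatever else the window contains.

### 4.3 Local contraction

For $X$ not orthogonal to $X^*$, let $s(X)$ be the tangent of the angle between the lines they span. The next lemma is a quantitative form of the known local convergence [7, 8].

**Lemma 5 [Iteration invariant].** *Let $X^*$ be a $(\theta,\sigma)$-regular solution, and put $\nu=\|\mathcal LX^*\|$. If $X(0)$ has rank at most $k$ and $s(X(0))\le\theta\sigma/100$, then the iterates (1) satisfy*

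$$s(X(i+1))^2\le(1-\theta^2/2)\,s(X(i))^2+2\nu^2\qquad\text{for all }i.$$

## 5 Recovery Guarantees

**Theorem 1 [Regular roots].** *Let $Q$ be any quadratic system and let $u$ be a $\gamma$-regular root. With probability at least $1/(2D)$, Algorithm 1 returns $\hat u$ with $\min_\pm\|\hat u\pm u\|\le0.03\gamma$. Up to sign, $Q$ has at most*

$$2D=N^{O(\gamma^{-2}\log(N/\gamma))}$$

*exact $\gamma$-regular roots.*

**Theorem 2 [Global recovery from local conditioning].** *Let $\mathcal L:\mathbb R^{m\times n}\to\mathbb R^p$ be any linear map with $\|\mathcal L\|\le1$. With probability at least $0.99$, the following holds simultaneously for all $(\theta,\sigma)$-regular solutions $X^*$: the list of Algorithm 2 contains a unit-norm matrix $\hat X$ of rank at most $k$ with*

$$\min_\pm\|\hat X\pm X^*\|\le\frac{2\|\mathcal LX^*\|}{\theta}+\eta .$$

*The algorithm uses $\mathrm{poly}(p)\cdot K\cdot\log(2/\eta)$ operations, where*

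$$K=\exp\Big(O\Big(\frac{k^3}{\theta^2\sigma^2}\log^2\frac n{\theta\sigma}\Big)\Big).\tag{3}$$

*There are at most $K$ exact $(\theta,\sigma)$-regular solutions.*

The probability is only over the random choices of the algorithm. If $X^*$ has condition number $\kappa=\sigma_1/\sigma_k$, one may take $\sigma=1/(\kappa\sqrt k)$. For $k=1$ we have $\sigma=1$, so $\theta$ is the only parameter.

By Lemma 2, Theorem 2 applies to the ARM problem under a condition on a single tangent space. Restricted isometry additionally lets us select the right member of the list.

**Theorem 3 [Every isometry constant below one].** *Let $\delta_{2k}(\mathcal A)\le\delta<1$ and $y=\mathcal AX^*+\varepsilon$, where $X^*$ has rank $k$ and*

$$\sigma_k(X^*)\ge\sigma\|X^*\|,\qquad \|\varepsilon\|\le\frac{c_0(1-\delta)\sigma^2}{4k\|\mathcal A\|}\|X^*\|.$$

*Given $\mathcal A,y,k,\delta,\sigma$ and $\eta\in(0,1)$, one can compute a matrix $X^\sharp$ of rank at most $k$ such that, with probability at least $0.99$,*

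$$\|X^\sharp-X^*\|\le\frac{8\|\varepsilon\|}{1-\delta}+\eta\|X^*\|.$$

*The cost is that of Theorem 2 with $\theta=\sqrt{1-\delta}/(2\|\mathcal A\|)$. If $\mathcal A\mathcal A^*=\frac{mn}pI$ and $k,\delta,\sigma$ are fixed, the cost is $\exp(O(\frac{mn}p\log^2n))\log(2/\eta)$.*

## 6 Complexity Analysis

Once $Q^*Q$ is formed, one run of Algorithm 1 costs $N^{O(\ell)}$ operations. The number of runs in Algorithm 2 is also $N^{O(\ell)}$. For the system of Section 4.1 we have $\log N\le(k+2)\log n$ and $\gamma^{-2}=2500k/(\theta\sigma)^2$. These give (3).

Two rank-one examples show which parts of this bound are necessary. The first uses the subspace states familiar from stabilizer testing [20].

**Proposition 1 [Quasi-polynomially many solutions].** *For $m=n=2^d$, there is a map $\mathcal L$ with $\|\mathcal L\|\le1$ that has at least $2^{\lfloor d^2/4\rfloor}=n^{\Omega(\log n)}$ exact $(1/2,1)$-regular solutions of rank one. Their pairwise distances are at least $1$, even after changes of sign.*

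**Proposition 2 [The power of $\theta$].** *Assume the randomized exponential time hypothesis, and fix $0<\beta<2$. No randomized Turing machine achieves the guarantee of Theorem 2 for $k=1$ and rational $\mathcal L$ in time $\exp(\theta^{-2+\beta}(\log n)^{O(1)})$ times a polynomial in the input size and $1/\eta$.*

## 7 Discussion

The quantity that governs the local rate of hard thresholding also governs the worst-case cost of starting it. For rank one, that cost is $\exp(\tilde O(\theta^{-2}))$, and the power of $\theta$ is conditionally optimal.

The result concerns complexity. The constants and the size of the lift make the algorithm impractical. We have not shown that the dependence on $k$ and $\sigma$ is necessary. Proposition 1 concerns listing, so a faster algorithm may exist when the solution is unique, as in Theorem 3. Solutions with flat tangent directions are not covered, and the general best separable state problem is not settled here.

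## Appendix

### A.1 Proof of Lemma 2

Scale so that $\|\mathcal A\|=\|X^*\|=1$. Then $\mathcal LX^*=-P_{y^\perp}\varepsilon$, which gives the residual bound. Also $\|\varepsilon\|\le\theta$. For $Z\in\mathcal T$ orthogonal to $X^*$,

$$\|\mathcal LZ\|=\min_t\|\mathcal A(Z-tX^*)-t\varepsilon\|\ge\min_t\Big(2\theta\sqrt{\|Z\|^2+t^2}-\theta|t|\Big)\ge\theta\|Z\|.\qquad\blacksquare$$

### A.2 Proof of Lemma 3

Put $u=\omega\otimes X^*$. The last two components of $Q$ vanish on $u\otimes u$. Hence $\|Q(u\otimes u)\|\le\|\mathcal LX^*\|\le10^{-4}\gamma^2$.

Any $v\perp u$ decomposes as

$$v=\omega\otimes Z+\alpha\otimes X^*+v',\qquad Z\perp X^*,\quad \alpha\perp\omega,\quad v'\in\omega^\perp\otimes(X^*)^\perp .$$

Put $r=\sqrt6\,\|Q(u\odot v)\|$. We use two observations.

- For every linear map $G$ on $\mathbb V$, we have $\|(G\otimes I)(u\odot v)\|^2\ge\frac12\|Gv\|^2$, because $u\perp v$.
- The swap $F$ fixes $u\odot(v-v')$ and sends $u\odot v'$ to an orthogonal vector. Hence $\|\frac12(I-F)(u\odot v)\|^2=\frac12\|v'\|^2$.

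They give

$$\|(I\otimes\mathcal L)v\|\le r,\qquad\|Wv\|\le\sqrt{k+1}\,r,\qquad\|v'\|\le r .$$

Taking the $\omega$ component in the first inequality gives $\|\mathcal LZ\|\le r$. With $r'=2\sqrt{k+1}\,r\ge2r$, the other two give

$$\|\omega\wedge Z+\alpha\wedge X^*\|\le r'.\tag{4}$$

Multiplying on the right by $I-P_V$ removes the second term in (4). Since $\|\omega\wedge a\|=\|(I-P_U)a\|$, we obtain $\|Z_\perp\|\le r'$. Now $Z_{\mathcal T}\perp X^*$, so $\theta\|Z_{\mathcal T}\|\le\|\mathcal LZ\|+\|Z_\perp\|$. Therefore $\|Z\|\le2.5r'/\theta$.

Extend $u_1,\dots,u_k$ to an orthonormal basis of $\mathbb R^m$. Every basis wedge other than $\omega$ omits some $u_i$ with $i\le k$. Thus

$$\|\alpha\wedge X^*\|^2=\sum_{i\le k}\sigma_i(X^*)^2\|\alpha\wedge u_i\|^2\ge\sigma^2\|\alpha\|^2 .$$

By (4), $\sigma\|\alpha\|\le r'+\|Z\|\le3.5r'/\theta$. Adding the three parts of $v$,

$$\|v\|\le\frac{6.5\,r'}{\theta\sigma}\le\frac{50\sqrt k}{\theta\sigma}\|Q(u\odot v)\|.\qquad\blacksquare$$

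### A.3 Proof of Lemma 4

**Step 1: a nearby critical point.** Consider the cap of unit vectors $x=\sqrt{1-s^2}\,u+sv$, where $v\perp u$ is a unit vector and $0\le s\le\gamma/2$. Put $\nu_0=\|Q(u\otimes u)\|$. On this cap,

$$\|Q(x\otimes x)\|\ge\sqrt{2(1-s^2)}\,\gamma s-s^2-\nu_0\ge0.7\gamma s-\nu_0 .\tag{5}$$

Let $w$ minimize the left side over the cap, and put $\nu=\|Q(w\otimes w)\|\le\nu_0\le10^{-4}\gamma^2$. By (5), $w$ has $s\le3\nu_0/\gamma$. So $w$ is interior, and $\|w-u\|\le4\cdot10^{-4}\gamma$. Stationarity gives

$$\langle Q(w\otimes w),Q(w\odot v)\rangle=0\qquad(v\perp w).\tag{6}$$

For a unit vector $v\perp w$, we have $|\langle v,u\rangle|\le\|w-u\|$ and $\|w\odot v-u\odot v\|\le\sqrt2\|w-u\|$. Splitting $v$ along $u$ and $u^\perp$ gives

$$\|Q(w\odot v)\|\ge\gamma-4\|w-u\|\ge\gamma/\sqrt2 .\tag{7}$$

**Step 2: a weighted energy bound.** Let $\mathbf N=\sum_i(I-ww^T)_i$ count the factors that lie in $w^\perp$. For $T\in\mathbb S$, let $T_j$ be its component with $\mathbf N=j$. Let $\mathbb S_J$ consist of the tensors with $T_j=0$ for all $j>J$. Put $E_0=\ell\nu^2$ and $\lambda=\gamma^2/8$, and note that $5\nu\le\lambda/2$.

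We claim that, for $T\in\mathbb S_J$ and $\tau\in\{1,2\}$,

$$\langle\tau^{\mathbf N}T,(\mathbf H-E_0)\tau^{-\mathbf N}T\rangle\ge\lambda\langle T,\mathbf NT\rangle-5\nu\|T\|^2 .\tag{8}$$

Write $\mu=\langle T,\mathbf NT\rangle$. For $a=0,1,2$, let $\Gamma_a$ project onto the tensors in which exactly $a$ of the first two factors lie in $w^\perp$. By symmetry, $\|\Gamma_aT\|^2=\sum_jp_a(j)\|T_j\|^2$. Here $p_a(j)$ is the probability that a random $j$-subset of $\{1,\dots,\ell\}$ meets $\{1,2\}$ in $a$ points. For $j\le J\le\ell/2$,

$$p_0(j)\ge1-2j/\ell,\qquad p_1(j)\ge j/\ell,\qquad p_2(j)\le j^2/\ell^2 .$$

Put $Y_a=Q_{12}\Gamma_aT$. The first two factors of $\Gamma_1T$ lie in the subspace $w\odot w^\perp$. So (6) gives $\langle Y_0,Y_1\rangle=0$. Using (7) for $Y_1$, we also get

$$\ell\|Y_0\|^2\ge E_0\|T\|^2-2\nu^2\mu,\qquad \ell\|Y_1\|^2\ge\tfrac12\gamma^2\mu,\qquad \ell\|Y_2\|^2\le\tfrac J\ell\,\mu .$$

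In $\langle Y_0,Y_2\rangle$, the counts on the last $\ell-2$ factors must agree. So $T_j$ pairs only with $T_{j+2}$, and

$$\ell\,|\langle Y_0,Y_2\rangle|\le\nu\sum_j(j+2)\|T_j\|\|T_{j+2}\|\le\nu(\mu+\|T\|^2).$$

The weights on the last $\ell-2$ factors commute with $Q_{12}$ and cancel. Hence

$$\langle\tau^{\mathbf N}T,\mathbf H\tau^{-\mathbf N}T\rangle=\ell\Big(\sum_a\|Y_a\|^2+(\tau+\tau^{-1})\langle Y_1,Y_2\rangle+(\tau^2+\tau^{-2})\langle Y_0,Y_2\rangle\Big).$$

The two coefficients are at most $5/2$ and $17/4$. Moreover, $x^2+y^2-\frac52xy\ge\frac12x^2-3y^2$. The left side of (8) is therefore at least

$$\Big(\frac{\gamma^2}4-\frac{3J}\ell-2\nu^2-\frac{17}4\nu\Big)\mu-\frac{17}4\nu\|T\|^2 .$$

Since $3J/\ell\le\gamma^2/16$ and $2\nu^2+\frac{17}4\nu\le\gamma^2/16$, this proves (8).

**Step 3: the localized eigenvector.** Let $\mathbf H_J$ be the compression of $\mathbf H$ to $\mathbb S_J$. Let $E$ be its least eigenvalue, with unit eigenvector $\Psi$. Testing on $w^{\otimes\ell}$ shows that $E\le E_0$. Then (8) with $\tau=1$ gives $\langle\Psi,\mathbf N\Psi\rangle\le5\nu/\lambda$, so

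$$1-w^T\rho_\Psi w=\frac{\langle\Psi,\mathbf N\Psi\rangle}{\ell}\le\frac{40\nu}{\gamma^2\ell}\le\nu .$$

This proves part 1.

On the codimension-one subspace $T_0=0$, inequality (8) gives $\langle T,\mathbf H_JT\rangle\ge(E_0+\lambda/2)\|T\|^2$. By the min-max principle, every other eigenvalue of $\mathbf H_J$ is at least $E+\lambda/2$.

**Step 4: exponential decay.** Suppose that $T\in\mathbb S_J$ and $(\mathbf H_J-E)T=R$. Apply (8) with $\tau=2$ to $S=2^{\mathbf N}T$. Using $E\le E_0$ and $\langle S,\mathbf NS\rangle\ge\|S\|^2-\|T\|^2$, we get

$$\langle S,2^{\mathbf N}R\rangle\ge\tfrac\lambda2\|S\|^2-\lambda\|T\|^2 .$$

Solving this quadratic inequality gives

$$\|2^{\mathbf N}T\|\le\tfrac2\lambda\|2^{\mathbf N}R\|+\sqrt2\,\|T\|.\tag{9}$$

The operator $\mathbf H$ changes $\mathbf N$ by at most two. Hence, for every $T\in\mathbb S_J$,

$$\|\mathbf HT-\mathbf H_JT\|\le\ell\,\|T_{J-1}+T_J\|\le\ell\,2^{1-J}\|2^{\mathbf N}T\|\le2h^2\|2^{\mathbf N}T\|.\tag{10}$$

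For $T=\Psi$, inequality (9) gives $\|2^{\mathbf N}\Psi\|\le\sqrt2$. Then (10) proves part 2.

**Step 5: the fluctuation.** Put $b=\operatorname{tr}(\rho_\Psi B)$ and $R'=(\mathbf B-b)\Psi$. Then $R'\perp\Psi$ and $\|R'\|\le1$.

We have $2^{\mathbf N}=G^{\otimes\ell}$ with $G=2I-ww^T$. Hence $\|2^{\mathbf N}\mathbf B2^{-\mathbf N}\|\le\|GBG^{-1}\|\le2$, and so $\|2^{\mathbf N}R'\|\le3\sqrt2$.

Let $R$ be the projection of $R'$ onto $\mathbb S_J$. Then $R\perp\Psi$ and $\|R'-R\|\le3\sqrt2\cdot2^{-J-1}\le3h^2$.

By Step 3, the equation $(\mathbf H_J-E)\Phi=R$ has a solution with $\|\Phi\|\le2/\lambda=16/\gamma^2$. By (9), $\|2^{\mathbf N}\Phi\|\le12/\lambda$. Finally, (10) gives

$$\|R'-(\mathbf H-E)\Phi\|\le3h^2+24h^2/\lambda\le216h^2/\gamma^2.\qquad\blacksquare$$

### A.4 Proof of Theorem 1

Take $w,\Psi,E$ from Lemma 4. Let $B^{(1)},\dots,B^{(M)}$, with $M\le N^2$, be the matrices in step 3 of Algorithm 1. Put $b_r=\operatorname{tr}(\rho_\Psi B^{(r)})$. These numbers are the entries of $\rho_\Psi$, and they do not depend on the random offsets.

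With probability at least $0.8\cdot0.9$, the offsets satisfy both of the following conditions:

- $E$ is at distance at least $h/10$ from the endpoints of its interval;
- every $b_r$ is at distance at least $g/(20N^2)$ from the endpoints of its interval.

Fix such offsets. Let $\Pi$ be the spectral projector of $\mathbf H$ on the interval containing $E$. Part 2 of Lemma 4 gives $\|(I-\Pi)\Psi\|\le30h$. Since $\|\Pi(\mathbf H-E)\|\le h$, part 3 gives

$$\|(\Pi\mathbf B^{(r)}\Pi-b_r)\Pi\Psi\|\le\frac{16h+216h^2}{\gamma^2}+60h\le\frac{77h}{\gamma^2}.$$

Let $P_r$ be the spectral projector of $\Pi\mathbf B^{(r)}\Pi$ on the interval containing $b_r$. Then $\|(I-P_r)\Pi\Psi\|\le1540N^2h/(\gamma^2g)$.

The projectors need not commute, but they are contractions, so the errors add:

$$\|P_M\cdots P_1\Pi\Psi\|\ge1-30h-\frac{1540N^4h}{\gamma^2g}\ge0.9 .$$

For a given initial vector $z$, the algorithm chooses exactly these intervals with probability $\|P_M\cdots P_1\Pi z\|^2$. Averaging over the orthonormal basis gives $\|P_M\cdots P_1\Pi\|_F^2/D\ge0.81/D$. Including the offsets, the probability is at least $1/(2D)$.

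On this event every entry of $\hat\rho-\rho_\Psi$ has magnitude at most $g$, so its operator norm is at most $Ng=10^{-4}\gamma^2$. By part 1 of Lemma 4 and the choice of $\hat u$, we have $\hat u^T\rho_\Psi\hat u\ge1-3\cdot10^{-4}\gamma^2$. Since $\rho_\Psi$ is positive semidefinite with trace one,

$$2-4\cdot10^{-4}\gamma^2\le\operatorname{tr}\big(\rho_\Psi(ww^T+\hat u\hat u^T)\big)\le1+|\langle w,\hat u\rangle| .$$

Thus $\min_\pm\|\hat u\pm w\|^2\le8\cdot10^{-4}\gamma^2$, and $\min_\pm\|\hat u\pm u\|\le0.03\gamma$.

By (5), two exact regular roots that are not equal up to sign are more than $\gamma/2$ apart, for either sign. Their success events are disjoint, so there are at most $2D$ of them. $\blacksquare$

### A.5 Proof of Lemma 5

The iteration is homogeneous. So we may rescale the current iterate to $X=X^*+\Delta$, with $\Delta\perp X^*$ and $\|\Delta\|=s\le\theta\sigma/100$.

Then $\sigma_k(X)\ge\sigma/2$, and Lemma 1 gives $\|\Delta_\perp\|=\|X_\perp\|\le2s^2/\sigma$. Hence

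$$\|\mathcal L\Delta\|\ge\theta s-2\|\Delta_\perp\|\ge0.96\,\theta s .$$

Put $Y=X-\mathcal L^*\mathcal LX$ and $b=\|Y-X^*\|$. Since $\|\mathcal L\|\le1$,

$$b^2\le s^2-2\langle\mathcal L\Delta,\mathcal LX\rangle+\|\mathcal LX\|^2=s^2-\|\mathcal L\Delta\|^2+\nu^2\le(1-0.9\theta^2)s^2+\nu^2 .$$

Let $X'=\mathcal P_k(Y)$, $R=Y-X'$ and $e=\|X'-X^*\|$. Then $e\le2b$, so $e^2/\sigma^2\le8\cdot10^{-4}\theta^2$.

The row and column spaces of $R$ are orthogonal to those of $X'$. Lemma 1 therefore gives $|\langle R,X^*\rangle|\le\|R\|e^2/\sigma$, and

$$b^2=\|R\|^2+e^2-2\langle R,X^*\rangle\ge e^2-e^4/\sigma^2 .$$

It follows that

$$s(X')^2\le\frac{e^2}{1-e^2}\le(1+0.002\,\theta^2)\,b^2\le(1-\theta^2/2)s^2+2\nu^2 .$$

Since $2\nu/\theta\le\theta\sigma/100$, we again have $s(X')\le\theta\sigma/100$. The argument therefore applies at every step. $\blacksquare$

### A.6 Proof of Theorem 2

By Lemma 3, every regular solution $X^*$ has a lift $u=\omega\otimes X^*$ that is a $\gamma$-regular root. Choose a maximal $\gamma/100$-separated set of these lifts. By volume comparison, it has at most $(300/\gamma)^N$ elements.

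By Theorem 1 and a union bound, with probability at least $1-e^{-5}>0.99$ each of these elements is within $0.03\gamma$ of some output $\hat u$, up to sign. Then every lift is within $d=\gamma/25$ of an output, up to sign.

Fix such an output. Its best rank-one approximation $f\otimes X'$ is within $2d$ of $\pm\,\omega\otimes X^*$. Contracting with $\omega$ shows that a multiple of $X'$ is within $2d$ of $X^*$. So a multiple of $\mathcal P_k(X')$ is within $4d$ of $X^*$, and $s(X(0))\le5d\le\theta\sigma/100$.

Lemma 5 now gives

$$s(X(i))^2\le e^{-i\theta^2/2}+4\|\mathcal LX^*\|^2/\theta^2 .$$

Up to sign, the distance from the normalized iterate to $X^*$ is at most $s(X(i))$. This proves the error bound. The cost was computed in Section 6.

For an exact regular solution, one run continued indefinitely converges to its line with probability at least $1/(2D)$. These events are disjoint for distinct lines. So there are at most $2D$ such lines. $\blacksquare$

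### A.7 Proof of Theorem 3

Tangent matrices have rank at most $2k$. So Lemma 2 applies with $\theta=\sqrt{1-\delta}/(2\|\mathcal A\|)$. Run Algorithm 2 with accuracy $\eta'=\eta\sqrt{(1-\delta)/2}$. Among all scalar multiples of the listed matrices, let $X^\sharp$ minimize $\|y-\mathcal AX\|$.

On the event of Theorem 2, one of these multiples, $X_1$, satisfies

$$\|X_1-X^*\|\le\frac{4\|\varepsilon\|}{\sqrt{1-\delta}}+\eta'\|X^*\|.$$

By restricted isometry and the choice of $X^\sharp$,

$$\sqrt{1-\delta}\,\|X^\sharp-X^*\|\le\|y-\mathcal AX_1\|+\|\varepsilon\|\le\sqrt2\,\|X_1-X^*\|+2\|\varepsilon\| .$$

Since $4\sqrt2+2<8$, the error bound follows. The factor $\log(2/\eta')$ is absorbed in the stated cost as follows. Either $\|\mathcal A\|\ge1$, in which case $\sqrt{1-\delta}\ge2\theta$. Or $\|\mathcal A\|<1$, in which case we may replace $\sqrt2$ by $\|\mathcal A\|$ above and take $\eta'=2\theta\eta$. $\blacksquare$

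### A.8 Proofs of Propositions 1 and 2

**Proposition 1.** Index rows and columns by $\mathbb F_2^d$. Define the isometries $(CX)(x,y)=X(x,x+y)$ and $(C'X)(x,y)=X(x+y,y)$. Put $\mathcal L=(I-C,\ I-C')/\sqrt8$, so that $\|\mathcal L\|\le1$.

For a subspace $U\subseteq\mathbb F_2^d$, let $\psi$ be its normalized indicator. Then $\mathcal L(\psi\psi^T)=0$. A tangent matrix orthogonal to $\psi\psi^T$ has the form $Z=\psi v^T+v'\psi^T$ with $v,v'\perp\psi$.

We evaluate $(I-C)Z$ on three disjoint sets.

- On $U\times U$ it equals $(v(y)-v(x+y))/\sqrt{|U|}$. Since $v$ sums to zero on $U$, its squared norm there is $2\|v_U\|^2$.
- On each of $\{x\notin U,\ y\in U\}$ and $\{x\notin U,\ x+y\in U\}$, its squared norm is $\|v'_{U^c}\|^2$.

The same calculation for $C'$ exchanges $v$ and $v'$. Hence $\|\mathcal LZ\|^2\ge\frac14(\|v\|^2+\|v'\|^2)=\frac14\|Z\|^2$.

Graphs of linear maps $\mathbb F_2^{\lfloor d/2\rfloor}\to\mathbb F_2^{\lceil d/2\rceil}$ give $2^{\lfloor d^2/4\rfloor}$ subspaces. Two distinct solutions among these have inner product in $[0,1/4]$, which gives the separation. $\blacksquare$

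**Proposition 2.** Under the hypothesis, 1-in-3 SAT has no randomized algorithm that is subexponential in the number of variables. This follows from sparsification [21] and the standard linear-size reduction from 3-SAT.

Encode an assignment as $x\in\{\pm1\}^n$, with an extra coordinate $x_1=1$. Each clause becomes an equation $\pm x_a\pm x_b\pm x_c+x_1=0$. Consider the space of symmetric matrices with constant diagonal whose first column satisfies these equations. Let $\mathcal L$ be the projector onto its orthogonal complement. This projector is rational.

A satisfying assignment gives the exact solution $\psi\psi^T$, with $\psi=x/\sqrt n$. Let $Z=\psi v^T+v'\psi^T$ with $v,v'\perp\psi$. The skew part and the traceless diagonal part of $Z$ give

$$\|\mathcal LZ\|^2\ge\tfrac12\|v-v'\|^2+\tfrac1n\|v+v'\|^2\ge\tfrac2n\|Z\|^2 .$$

So the solution is regular with $\theta^2=2/n$. At accuracy $\eta=1/(2n)$, the signs of a listed matrix reveal $x$, and each candidate can be checked. The assumed running time would be $\exp(n^{1-\beta/2}(\log n)^{O(1)})$, a contradiction. $\blacksquare$
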